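# A Factorial Gap in Robust Data-Driven Density Steering of Fast-Sampled Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when robust steering of the state distribution of an unknown linear system is replaced by the convex programs of the DUST framework of Pilipovsky and Tsiotras. We study sampled systems $A=I+hF$, $B=hG$ with $n$ states, $m<n$ inputs, $h\le 1/2$, $\|F\|,\|G\|\le1$, and noise covariance $hI$. The task is to reduce the state covariance from $I$ to $I/32$. For every identified model of this form and every horizon, the robust and the parametric-uncertainty covariance programs are infeasible unless the recorded inputs have norm above $r!/8$, where $r=\lfloor (n-1)/m\rfloor$. The robust steering problem itself needs far less. If the model is at distance $d$ from uncontrollability, one affine controller with memory performs the task for all constant models in a ball of radius polynomial in $d/(n+m)$. Its horizon and the required sampling rate $1/h$ are polynomial in $n+m$ and $\log(1/d)$. Its inputs are unconstrained and very large. For a dissipative single-input example with bounded offline inputs, polynomially many samples suffice, whereas the two programs remain infeasible up to $((n-1)!)^2/64$ samples. Finally, a polynomial loss in the radius is unavoidable: at radius $d/2$, every affine controller can need a horizon exponential in $\sqrt n$.

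## 1. Introduction

A controller designed from noisy data must work for every model that the data cannot rule out. This requirement is usually enforced through a convex sufficient condition. When the condition fails, the designer cannot tell whether the experiment was too short or the condition too cautious.

Pilipovsky and Tsiotras [1] developed such conditions for steering the mean and covariance of an unknown linear system. Their framework, DUST, builds an uncertainty set from one recorded trajectory. It offers a robust mean program, a robust covariance program, and a program that treats the model error as multiplicative noise. They identify possible infeasibility of the robust programs as a main limitation. Related work addresses output feedback [2] and constant random parameters [3].

Exponential data requirements are known for learning a stabilizing *static* gain [4,5]. The plants exhibited there are exponentially close to uncontrollable ones. It is also classical that fast or underactuated steering needs large inputs [6,7], and our lower bound for DUST rests on that mechanism. These results do not say whether, for a plant well separated from uncontrollability, such inputs force a linear controller to have an accurate model.

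In the other direction, periodic linear feedback can be more robust than time-invariant feedback [8]. The closest work to ours is that of Miller and coauthors [9–11], whose linear periodic controllers handle compact sets of plants. They probe the plant to multiply signals by its Markov parameters, and so evaluate a polynomial approximation of the desired control. We borrow this idea. Their guarantees hold for sufficiently fast sampling, and we know of no bound in that line of work that is polynomial in the dimension. Very large probing inputs also appear in the nonlinear black-box controller of [12].

In this paper we obtain polynomial bounds, in the presence of process noise. We use probes that are large enough to be read through the noise, yet cancel their own effect to arbitrarily high order. We then invert the controllability matrix using the known fact that determinants can be computed by short linear recursions [13,14].

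Section 2 states the problem. Section 3 gives the lower bound for DUST, Section 4 the construction, and Section 5 a limit on all affine controllers. Section 6 compares sample sizes.

### Contributions

For the sampled systems described in the abstract, we establish the following.

1. Both covariance programs of [1] need factorially large input excitation to reduce the covariance to $I/32$. Below that level, and over at most one unit of time, the mean program can only reach terminal sets that meet a fixed hyperplane (Theorem 1).
2. With memory, unconstrained inputs and a polynomial sampling rate, an affine controller solves the robust problem in polynomial horizon on a ball of radius polynomial in $d/(n+m)$ (Theorem 3).
3. This radius cannot be raised to a constant fraction of $d$ while keeping a polynomial horizon (Theorem 9).
4. For dissipative plants excited by bounded random inputs, the first two results give a polynomial sample bound for the construction and a factorial one for the programs (Corollary 10).

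### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $e_j$ for a standard basis vector. For a matrix with no more rows than columns, $\sigma_{\min}(M)^2$ is the least eigenvalue of $MM^*$. Vertical stacking is denoted by $[M;M']$. We set $\nu=n+m$. All constants in $O(\cdot)$ are absolute.

## 2. Problem Formulation

### 2.1 Problem Statement

A model is a real pair $\theta=(F,G)$. For a sampling period $0<h\le1/2$, it defines
$$
x_{k+1}=Ax_k+Bu_k+\xi_k,\qquad A=I+hF,\quad B=hG, \tag{1}
$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The initial state $x_0\sim\mathcal N(\mu_0,I)$ and the disturbances $\xi_k\sim\mathcal N(0,hI)$ are independent.

Let $\mathcal M$ be the set of models with $\|F\|,\|G\|\le1$. Put $\|\theta-\theta'\|=\|[F-F'\ \ G-G']\|$, and let $\mathcal B(\theta_0,\alpha)$ consist of the models in $\mathcal M$ within distance $\alpha$ of $\theta_0$. The distance to uncontrollability [15] is
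$$
d(\theta)=\min_{\lambda\in\mathbb C}\sigma_{\min}\big([F-\lambda I\ \ G]\big).
$$
It is 1-Lipschitz in $\theta$, and by the Hautus test it is positive exactly for controllable pairs.

An *affine controller* has the form $u_k=v_k+\sum_{j\le k}K_{k,j}x_j$. Under such a controller the state is Gaussian, with mean $\mu_k$ and covariance $\Sigma_k$.

**Problem 1 (Robust steering).** Given a set of models $\Theta$, a target $\mu_f$ and a tolerance $\varepsilon$, find one affine controller such that, for every $\theta\in\Theta$,
$$
|\mu_N-\mu_f|\le\varepsilon(|\mu_0|+|\mu_f|),\qquad \Sigma_N\preceq\Sigma_f\triangleq I/32 .
$$

We study feasibility only. There is no cost, and no constraint on inputs or intermediate states.

### 2.2 Problem Reformulation in DUST

Let $U$, $X_0$ and $X_1$ hold the $T$ recorded inputs, states and successor states. Assume that $\mathcal S=[U;X_0]$ has full row rank. The identified model $\hat\theta=(\hat F,\hat G)$ corresponds to $[\hat B\ \hat A]=X_1\mathcal S^\dagger$.

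For $\delta\le1/2$, the radius $\rho$ of [1] is defined by letting $\rho^2/h$ be the $(1-\delta)$-quantile of $\chi^2_{n\nu}$. We use only the bounds
$$
h\le\rho^2\le hn\nu/\delta. \tag{2}
$$
The associated set $\Theta_{\mathbb D}$ consists of the models with $[B\ A]=[\hat B\ \hat A]+\Delta$ and $\|\Delta\mathcal S\|\le\rho$.

We record the consequences of feasibility that we need. A feasible point of either covariance program provides matrices
$$
Z_k=\begin{bmatrix}Y_k&*\\ *&P_k\end{bmatrix}\succeq0,\qquad P_0=I,\qquad P_N\preceq\Sigma_f,
$$
which play the role of joint input-state covariances.

In the robust program R-DD-CS [1, Sec. 6.3], $Z_k=[K_k;I]P_k[K_k;I]^\top$, where $K_k$ is the feedback gain. Substituting the noise error $-\Delta\mathcal S$ into its uncertain matrix inequality and taking a Schur complement gives
$$
P_{k+1}\succeq([\hat B\ \hat A]+\Delta)Z_k([\hat B\ \hat A]+\Delta)^\top+hI\quad\text{whenever }\|\Delta\mathcal S\|\le\rho. \tag{3}
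$$

In the parametric-uncertainty program PU-DD-DS [1, Sec. 7], dropping the positive semidefinite terms due to the mean gives
$$
P_{k+1}\succeq[\hat B\ \hat A]Z_k[\hat B\ \hat A]^\top+\big(1+\operatorname{tr}((\mathcal S\mathcal S^\top)^{-1}Z_k)\big)hI. \tag{4}
$$

The convex mean program R-DD-MS [1, Sec. 6.2] has parameters $\tau,\gamma$, a terminal set $\mathcal X_f$, and a bound $\varepsilon_B\ge\rho/\sigma_{\min}(\mathcal S)$ on the error in $B$. It selects a causal linear feedback on the mean. Let $v=\bar v+\Phi f$ be the stacked input when a sequence $f=[f_0;\dots;f_{N-1}]$ is added to the nominal mean dynamics. The constraints imply
$$
\varepsilon_B|\bar v|\le\gamma,\qquad \varepsilon_B\|\Phi\|\le\tau,\qquad \mu_N\in\mathcal X_f\ \text{ whenever }|f|\le\gamma\sum_{k<N}\tau^k. \tag{5}
$$

## 3. Data Requirements of the Convex Programs

None of (3)–(5) uses the fact that the model error is the same at every step. The next theorem quantifies the consequence.

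**Theorem 1.** *Let $n>m$ and $r=\lfloor(n-1)/m\rfloor$. Suppose that $\hat\theta\in\mathcal M$ and $\|U\|\le r!/8$. Then, for every horizon $N$:*

*(i) there is a deterministic time-varying sequence of models in $\Theta_{\mathbb D}$ for which no causal controller achieves $\Sigma_N\preceq\Sigma_f$;*

*(ii) R-DD-CS and PU-DD-DS are infeasible;*

*(iii) if $Nh\le1$, R-DD-MS is infeasible unless $\mathcal X_f$ meets the hyperplane $\{x:c^\top x=c^\top\hat A^N\mu_0\}$, where the unit vector $c$ depends only on $\hat\theta$.*

**Proof.** See Appendix A.

If the recorded inputs have entries in $[-1,1]$, then $\|U\|^2\le mT$. For $\hat\theta\in\mathcal M$, feasibility of either covariance program therefore requires $T>(r!)^2/(64m)$. Part (i) shows that enlarging the controller class cannot repair a certificate that covers time-varying errors.

**Remark 2.** Large inputs are inherent in the task. Even for a known plant in $\mathcal M$, every causal controller that achieves $\Sigma_N\preceq\Sigma_f$ has $\max_k(\mathbb E|u_k|^2)^{1/2}\ge r!/50$ (see Appendix A).

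## 4. Robust Steering in Polynomial Horizon

We now exploit the fact that the error is constant. Define
$$
\alpha(d)=\frac{d}{3n^2}\ \text{ if }m=1,\qquad \alpha(d)=\frac{d^2}{2400\,\nu^8}\ \text{ if }m>1 .
$$
The controller receives a commanded point $y\in\mathbb R^n$ at time zero. Write
$$
\zeta=|x_0|+|y|+\sum_{k<N}|\xi_k|,\qquad \mathcal C=[G\ \ FG\ \cdots\ F^{n-1}G].
$$

**Theorem 3.** *Let $d,\varepsilon\in(0,1]$. There is an integer*
$$
N_0=N_0(n,m,d,\varepsilon)=O\big(\nu^{20}\log(\nu/d)\log^4(2/\varepsilon)\big)
$$
*with the following property. Let $\theta_0\in\mathcal M$ satisfy $d(\theta_0)\ge d$, and let $N\ge N_0$ and $h\le1/N$. Then there is one controller, with $u_k$ linear in $(y,x_0,\dots,x_k)$, such that*
$$
\Big|x_N-y-\sum_{k<N}A^{N-1-k}\xi_k\Big|\le\varepsilon\zeta \tag{6}
$$
*for every $\theta\in\mathcal B(\theta_0,\alpha(d))$ and all values of $x_0$, $y$ and $\xi_k$. If also $\varepsilon\le1/8$ and $Nh\le2^{-10}$, the choice $y=\mu_f$ solves Problem 1 on this ball.*

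We have not optimized the exponents. The proof has three steps.

### 4.1 Computing with the Plant

**Definition 4.** A *linear circuit* of size $\ell$ and weight $\Lambda\ge1$ starts from registers holding the entries of $x_0$ and $y$, and executes at most $\ell$ instructions. Each instruction creates a new register from existing registers $s,s'$, in one of two ways:

- as $\lambda s+\lambda's'$, with real constants $|\lambda|,|\lambda'|\le\Lambda$ independent of $\theta$;
- as $(F^aG)_{ij}\,s$, for some $i,j$ and $0\le a\le n$.

A designated list of $nm$ registers forms the output $w=[w_0;\dots;w_{n-1}]$, with $w_a\in\mathbb R^m$.

The second instruction involves the unknown model. A linear controller can nevertheless execute it.

**Lemma 5.** *Given $n,m,\ell,\Lambda$ and $\varepsilon\in(0,1]$, there is $N_0=O\big(\ell\,[n+\ell\log(2\Lambda)+\log(\nu/\varepsilon)]\big)$ with the following property. For $N\ge N_0$, $h\le1/N$ and any circuit of size $\ell$ and weight $\Lambda$, one controller, linear in $(y,x_0,\dots,x_k)$, satisfies*
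$$
|x_N-\bar x_N-\mathcal Cw|\le\varepsilon\zeta\qquad\text{for all }\theta\in\mathcal M .
$$
*Here $\bar x$ is the zero-input trajectory with the same $x_0$ and $\xi$, and $w$ is the exact output of the circuit for $\theta$.*

**Proof.** See Appendix B.

### 4.2 Sensitivity of the Controllability Determinant

The matrix $\mathcal C$ can be exponentially ill-conditioned, so its nominal inverse is of little use. Its determinant is much less sensitive. For several inputs we first reduce to one, through a quantitative form of Heymann's lemma [16].

**Lemma 6.** *Let $\theta_0\in\mathcal M$ and $d(\theta_0)\ge d$, with $d\in(0,1]$. There are $K\in\mathbb C^{m\times n}$ and $g\in\mathbb C^m$, of norm at most $4\nu^2$, such that*
$$
W(\theta)=[Gg\ \ (F+GK)Gg\ \cdots\ (F+GK)^{n-1}Gg],\qquad \omega=\det W(\theta_0)
$$
*satisfy $|\omega|\ge\alpha(d)^{n^2}$, and $|\det W(\theta)/\omega-1|\le1/2$ on $\mathcal B(\theta_0,\alpha(d))$. For $m=1$ one may take $K=0$ and $g=1$.*

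**Proof.** See Appendix C.

### 4.3 Solution of the Robust Steering Problem

**Lemma 7.** *In the setting of Lemma 6, let $Nh\le1$ and $\varepsilon\in(0,1]$. There is a circuit of size $O(\nu^9\log^2(2/\varepsilon))$ and weight $4\nu^2\alpha(d)^{-n^2}$ whose output satisfies*
$$
|\mathcal Cw-(y-A^Nx_0)|\le\varepsilon(|x_0|+|y|)\qquad\text{on }\mathcal B(\theta_0,\alpha(d)).
$$

**Proof.** See Appendix D.

**Proof of Theorem 3.** Apply Lemmas 7 and 5, each with tolerance $\varepsilon/2$. The size and weight bounds do not depend on $N$ or $h$, so neither does $N_0$. Since $\bar x_N=A^Nx_0+\sum_kA^{N-1-k}\xi_k$, we obtain (6).

The vector on the left of (6) is linear in $(x_0,y,\xi_0,\dots,\xi_{N-1})$, and by (6) each coefficient matrix has norm at most $\varepsilon$. Also $\|A^k\|\le e$ for $k\le N$. Hence $y=\mu_f$ gives the required bound on the mean, and
$$
\Sigma_N\preceq\big(\varepsilon^2+Nh(e+\varepsilon)^2\big)I\preceq(\varepsilon^2+16Nh)I\preceq I/32 .\qquad\blacksquare
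$$

**Remark 8.** For $m=1$ and given $d$, the controller depends on $\theta_0$ only through the number $\det\mathcal C(\theta_0)$. If $\mu_0\ne0$, the command $\mu_f$ can be written as a linear function of $\mu_0$. Applied to the mean dynamics, the construction is then a linear feedback on the mean history, which is the controller class of R-DD-MS.

## 5. A Limit on the Uncertainty Radius

Every model within distance $d(\theta_0)/2$ of $\theta_0$ is still well separated from uncontrollability. One might therefore hope to prove Theorem 3 with that radius. This is impossible.

Let $\beta_i=\sqrt{1-i/n}$, and define the single-input model $\theta_\circ\in\mathcal M$ by
$$
G_\circ=\beta_0e_1,\qquad F_\circ e_i=\beta_ie_{i+1}\quad(1\le i<n),\qquad F_\circ e_n=0 .
$$

**Theorem 9.** *We have $d(\theta_\circ)=n^{-1/2}$. For every $h$ and every $\alpha\in(0,1)$, an affine controller that achieves $\Sigma_N\preceq\Sigma_f$ on $\mathcal B(\theta_\circ,\alpha)$ has*
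$$
N\ge\tfrac12\big(e^{n\alpha/2}-1\big).
$$
*In particular, the radius $\alpha=d(\theta_\circ)/2$ requires $N\ge\frac12(e^{\sqrt n/4}-1)$.*

**Proof.** See Appendix E.

## 6. Sample Complexity and an Example

Consider one recorded trajectory of (1), started from $\mathcal N(0,I)$. Its input entries are uniform on $[-1,1]$, and are independent of each other, of the initial state and of the noise.

**Corollary 10.** *Let $n>m$, $d\in(0,1]$, $\varepsilon\in(0,1/8]$ and $\delta\in(0,1/2]$. Set $N=N_0(n,m,d/2,\varepsilon)$ and $h=2^{-10}/N$. Suppose that the true plant $\theta$ satisfies $\|F\|,\|G\|\le3/4$, $\|A\|\le1-h/4$ and $d(\theta)\ge d$. There is*
$$
T_0=O\Big(\frac{\nu^2}{\delta\,h^4\,\alpha(d/2)^2}\Big)
$$
*such that, for each $T\ge T_0$, the following hold with probability at least $1-\delta$:*

*(i) the controller of Theorem 3, centered at $\hat\theta$, solves Problem 1 for $\Theta_{\mathbb D}\cup\{\theta\}$;*

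*(ii) if $T\le(r!)^2/(64m)$, all conclusions of Theorem 1 hold.*

**Proof.** See Appendix F.

For example, take $F=\frac14F_\circ-\frac12I$ and $G=\frac14G_\circ$, a cascade of $n$ stable first-order lags. It satisfies the hypotheses with $d=1/(4\sqrt n)$. For fixed $\varepsilon$ and $\delta$, the quantities $N$, $1/h$ and $T_0$ are polynomial in $n$.

Now take any $T$ between $T_0$ and $((n-1)!)^2/64$. With probability at least $1-\delta$, an affine controller meets the terminal constraints on the entire DUST set, while both covariance programs are infeasible at every horizon.

## 7. Discussion and Open Problems

Theorems 1(i) and 3 locate the source of the gap. For a single input, a time-varying error of size $8/(n-1)!$ in $G$ defeats every controller. A constant error of size $d/(3n^2)$ in both matrices can be handled by an affine one.

The construction is a feasibility result and is not a practical design. It needs fast sampling, exact state measurements and an exactly constant plant. Its probes are far larger than the offline inputs, and they supply online the accuracy that the dataset lacks. Remark 2 shows that factorial inputs are unavoidable, but we do not claim that ours are of optimal size.

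Three questions remain open.

- The covariance gains in [1] are memoryless, whereas our controller has memory. We do not know whether memoryless gains can achieve a polynomial horizon on a ball of inverse-polynomial radius.
- For one input, the worst-case radius compatible with a polynomial horizon lies between the orders $d/n^2$ and $d\log n/\sqrt n$. Its exact order is unknown.
- It would be useful to know how much of the gap survives under an input-energy budget close to the known-model optimum.

## 8. Conclusion

For normalized sampled systems with isotropic noise, the DUST covariance programs need excitation that is factorial in $\lfloor(n-1)/m\rfloor$ to reduce the covariance by a factor of 32. Given memory, unconstrained inputs and a polynomial sampling rate, an affine controller performs the same task with model accuracy polynomial in $d/(n+m)$. Some polynomial loss relative to $d$ is necessary for any affine controller with a polynomial horizon.

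## Appendices

### A. Proof of Theorem 1

Since $rm<n$, there is a unit vector $c$ with $c^\top\hat F^i\hat G=0$ for $0\le i<r$. Put $c_k=(\hat A^\top)^{N-k}c$ and $k_0=\max\{0,N-\lceil1/h\rceil\}$.

For $k_0\le k<N$, the exponent $j=N-k-1$ satisfies $jh\le1$. Using $\binom jih^i\le1/i!$, we get
$$
|c_{k+1}|\ge(1-h)^{1/h}\ge\frac14,\qquad |\hat B^\top c_{k+1}|\le h\sum_{i\ge r}\frac1{i!}\le\frac{2h}{r!}. \tag{A.1}
$$
For these $k$ define $\Delta_k=-c_{k+1}c_{k+1}^\top\hat B/|c_{k+1}|^2$, and set $\Delta_k=0$ for $k<k_0$. Then $\|\Delta_k\|\le8h/r!$, so by (2)
$$
\|[\Delta_k\ \ 0]\,\mathcal S\|\le\|\Delta_k\|\,\|U\|\le h\le\rho .
$$
Moreover,
$$
c_{k+1}^\top[\hat B+\Delta_k\ \ \hat A]=[0\ \ c_k^\top],\qquad k_0\le k<N. \tag{A.2}
$$

We use the following observation three times. Suppose that $a_0=|c_0|$ and
$$
a_{k+1}^2\ge(1-h)a_k^2+h/16,\qquad k_0\le k<N. \tag{A.3}
$$
Then $a_N^2>1/32$. Indeed, if $Nh\le1$, then $k_0=0$ and $a_0^2\ge1/16$, so $a_N^2\ge1/16$. Otherwise (A.3) applies for $\lceil1/h\rceil$ steps and gives $a_N^2\ge(1-e^{-1})/16>1/32$.

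*Part (i).* Use the matrices $(\hat A,\hat B+\Delta_k)$ at step $k$. By (A.2), for $k\ge k_0$ and whatever the controller,
$$
c_{k+1}^\top x_{k+1}=c_k^\top x_k+c_{k+1}^\top\xi_k .
$$
Thus $a_k^2=\operatorname{Var}(c_k^\top x_k)$ satisfies (A.3), and $c^\top\Sigma_Nc>1/32$.

*Part (ii).* Let $a_k=(c_k^\top P_kc_k)^{1/2}$. For R-DD-CS, inequality (3) with $\Delta=[\Delta_k\ 0]$ gives (A.3) by (A.1) and (A.2).

For PU-DD-DS, put $s_k=2(\operatorname{tr}Y_k)^{1/2}/r!$. The block inverse formula gives $(\mathcal S\mathcal S^\top)^{-1}\succeq\operatorname{diag}((UU^\top)^{-1},0)$. Hence the trace in (4) is at least $\operatorname{tr}Y_k/\|U\|^2\ge16s_k^2$. The Cauchy–Schwarz inequality for $Z_k$ and (A.1) now give
$$
a_{k+1}^2\ge a_k^2-2ha_ks_k+hs_k^2+h/16\ge(1-h)a_k^2+h/16 .
$$
In both cases $c^\top P_Nc>1/32$, which contradicts $P_N\preceq\Sigma_f$.

*Part (iii).* Here $k_0=0$. Apply a feasible feedback to the time-varying mean dynamics of part (i). The added sequence is $f=\mathcal Dv$, where $\mathcal D=\operatorname{diag}(\Delta_k)$ and $\|\mathcal D\|\le\rho/\|U\|\le\varepsilon_B$.

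By causality, $\mathcal D\Phi$ is strictly block lower triangular, so $f=\sum_{k<N}(\mathcal D\Phi)^k\mathcal D\bar v$. Then (5) gives $\mu_N\in\mathcal X_f$, while (A.2) gives $c^\top\mu_N=c^\top\hat A^N\mu_0$. $\blacksquare$

For Remark 2, apply (A.1) to the known plant and write
$$
c^\top x_N=\Big(c_{k_0}^\top x_{k_0}+\sum_{k\ge k_0}c_{k+1}^\top\xi_k\Big)+\sum_{k\ge k_0}c_{k+1}^\top Bu_k .
$$
The term in parentheses has standard deviation at least $1/4$. The last sum has at most $3/(2h)$ terms. With $\bar u=\max_k(\mathbb E|u_k|^2)^{1/2}$, it follows that $32^{-1/2}\ge1/4-3\bar u/r!$, and so $\bar u\ge r!/50$.

### B. Proof of Lemma 5

Set
$$
H=(2\Lambda)^\ell,\qquad \eta=\frac{\varepsilon}{2nmH},\qquad p=3n+\Big\lceil\log_2\frac{48\,\ell H}{\eta\varepsilon}\Big\rceil,\qquad N_0=\ell(p+1)+n,
$$
and let $\beta=4(2/h^2)^n/\eta$. For $k\le N$ we have $\|A^k\|\le e$ and $|\bar x_k|\le e\zeta$.

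*Probes.* The controller performs linear combinations internally. To multiply a register $s$ by $(F^aG)_{ij}$, starting at time $t$, it applies
$$
hu_{t+k}=\beta s\,(-1)^k\binom pk e_j,\qquad 0\le k\le p .
$$
These inputs contribute $\beta s\,q_k(A)Ge_j$ to $x_{t+k+1}$, where, as formal power series,
$$
\sum_{k\ge0}q_k(A)z^k=(1-z)^p(I-zA)^{-1}. \tag{B.1}
$$
For $k\ge p$ we have $q_k(A)=A^{k-p}(A-I)^p=h^pA^{k-p}F^p$. A completed probe therefore leaves a residue of norm at most $e\beta|s|h^p$ at all later times up to $N$.

*Readout.* Multiply (B.1) by $(1-z)^{-p}$. This expresses $A^l$ as a combination of $q_0(A),\dots,q_l(A)$ with nonnegative coefficients whose sum is $\binom{p+l}{l}\le(p+1)^l\le h^{-l}$. Expanding $F^a=h^{-a}(A-I)^a$, we obtain constants $b_{ak}$, independent of $\theta$, with
$$
F^a=\sum_{k\le a}b_{ak}q_k(A),\qquad \sum_k|b_{ak}|\le(2/h^2)^n .
$$
The controller stores $\beta^{-1}\sum_{k\le a}b_{ak}e_i^\top x_{t+k+1}$. The current probe contributes exactly $(F^aG)_{ij}s$ to this number. Since $a\le n\le p$, the number is available when the next probe starts at time $t+p+1$.

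*Errors.* After $l$ instructions, every exact register has modulus at most $(2\Lambda)^l\zeta$. We show by induction that every stored register has error at most $(2\Lambda)^l\eta\zeta$. This holds initially, and the step for a linear combination is immediate.

Consider a multiplication. By the induction hypothesis, all earlier stored registers have modulus at most $2H\zeta$. Since $h\le1/2$, the residues of the completed probes sum to at most
$$
2e\ell H\beta h^p\zeta\le\frac{8e\ell H}{\eta}\,2^{3n-p}\zeta\le\frac{\varepsilon\zeta}2. \tag{B.2}
$$
Apart from the current probe, the state therefore has norm at most $(e+\frac12)\zeta\le4\zeta$. By the choice of $\beta$, this changes the readout by at most $\eta\zeta$. As $|(F^aG)_{ij}|\le1$, the new error is at most $((2\Lambda)^l+1)\eta\zeta\le(2\Lambda)^{l+1}\eta\zeta$. This completes the induction.

*Final move.* All probes end by time $N-n$, and the input is zero from then until that time. Let $\tilde w$ be the stored output. In the last $n$ steps apply
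$$
hu_{N-1-k}=\sum_{a=k}^{n-1}h^{-a}\binom ak(-1)^{a-k}\tilde w_a,\qquad 0\le k<n .
$$
These inputs contribute $\sum_ah^{-a}(A-I)^aG\tilde w_a=\mathcal C\tilde w$ to $x_N$. Each column of $\mathcal C$ has norm at most one, so $|\mathcal C(\tilde w-w)|\le nmH\eta\zeta=\varepsilon\zeta/2$. Adding (B.2) proves the bound.

Every operation above is linear, causal and independent of $\theta$. $\blacksquare$

### C. Proof of Lemma 6

Let $d'=d$ if $m=1$, and $d'=d^2/(800\nu^6)$ otherwise. In both cases $\alpha(d)\le d'/(3n^2)$. We first find $K$ and $g$ such that:

(a) the pair $(F_0+G_0K,\,G_0g)$ is at distance at least $d'$ from uncontrollability;

(b) the pair $(F+GK,\,Gg)$ is controllable for every *complex* $\theta$ with $\|\theta-\theta_0\|<d'$.

For $m=1$, take $K=0$ and $g=1$.

*Several inputs.* Let $E$ be an $n\times(n+1)$ standard complex Gaussian matrix. If $\sigma_{\min}(E)\le t$, some row lies within $t\sqrt n$ of the span of the others. Each such squared distance has density $xe^{-x}$ on $x\ge0$. Hence
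$$
\mathbb P\big(\sigma_{\min}(E)\le t\big)\le n^3t^4/2. \tag{C.1}
$$

Let $\Gamma=[\Gamma_1;\Gamma_2]\in\mathbb C^{\nu\times(n+1)}$ be standard complex Gaussian, where $\Gamma_1$ has $n$ rows. By Markov's inequality for $\|\Gamma\|_{\rm F}^2$ and by (C.1), outside an event of probability $1/4+1/32$,
$$
\|\Gamma\|\le2\nu,\qquad \sigma_{\min}(\Gamma_1)\ge1/(2n). \tag{C.2}
$$

Put $M(\lambda)=[F_0-\lambda I\ \ G_0]$ and $t=d/(200\nu^5)$, so that $dt=4\nu d'$. For fixed $\lambda$, the matrix $(MM^*)^{-1/2}M\Gamma$ is standard Gaussian and $\sigma_{\min}(M)\ge d$. Thus
$$
\mathbb P\big(\sigma_{\min}(M(\lambda)\Gamma)\le4\nu d'\big)\le n^3t^4/2 .
$$
The disc $|\lambda|\le12n\nu$ has a $d'$-net with at most $(36n\nu/d')^2$ points. The union bound over the net is at most $10368\,n^5\nu^4t^2/d^2<0.26$.

Some $\Gamma$ therefore satisfies (C.2) and avoids all these events. For it,
$$
\sigma_{\min}(M(\lambda)\Gamma)\ge2\nu d'\qquad\text{for all }\lambda\in\mathbb C. \tag{C.3}
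$$
Inside the disc this holds because the left side is $2\nu$-Lipschitz in $\lambda$. Outside it, the left side is at least $|\lambda|/(2n)-4\nu\ge2\nu$.

Let $V=[\Gamma_1^\dagger\ \ v]$, where $v$ is a unit vector in $\ker\Gamma_1$. Then $\sigma_{\min}(V)\ge1/(2\nu)$, and
$$
\Gamma V=\begin{bmatrix}I&0\\K&g\end{bmatrix}
$$
defines $K$ and $g$ of norm at most $4\nu^2$. Since $[F-\lambda I\ \ G]\,\Gamma V=[F+GK-\lambda I\ \ Gg]$, both (a) and (b) follow from (C.2) and (C.3).

*The determinant.* A unitary change of basis makes $G_0g=s_0e_1$ and makes $F_0+G_0K$ upper Hessenberg, with subdiagonal $s_1,\dots,s_{n-1}$. Setting any $s_i$ to zero destroys controllability, so $|s_i|\ge d'$ by (a). In this basis $W(\theta_0)$ is triangular, and
$$
|\omega|=\prod_{i=0}^{n-1}|s_i|^{n-i}\ge\alpha(d)^{n^2}.
$$

Now let $\|\theta-\theta_0\|\le\alpha(d)$. The polynomial $z\mapsto\det W(\theta_0+z(\theta-\theta_0))/\omega$ has degree at most $n^2$ and equals one at zero. By (b), its roots satisfy $|z_i|\ge3n^2$. Its value at $z=1$ is $\prod_i(1-1/z_i)$, which differs from one by at most $e^{1/3}-1<1/2$. $\blacksquare$

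### D. Proof of Lemma 7

Complex registers are stored as pairs of real ones, which changes the size by a constant factor. Say that a $\theta$-dependent matrix or scalar *costs* $s$ if a circuit can multiply by it in $s$ instructions. The matrices $\mathcal C$ and $F\mathcal C$ cost $O(\nu^3)$.

*The matrix $W$.* Given $z=[z_0;\dots;z_{n-1}]$, start from $\phi_0=0$ and compute
$$
v_k=K\phi_k+gz_{n-1-k},\qquad \phi_{k+1}=\sum_{j\le k}F^{k-j}Gv_j,\qquad 0\le k<n .
$$
Then $\phi_{k+1}=(F+GK)\phi_k+Ggz_{n-1-k}$, so $\phi_n=Wz$. Define $Lz=[v_{n-1};\dots;v_0]$. We have $\mathcal CL=W$, and both $L$ and $W$ cost $O(\nu^4)$.

*Determinant and adjugate.* We follow the Le Verrier–Csanky method [13]. For $i\le n$, the identity $s\operatorname{tr}W^i=\sum_je_j^\top W^i(se_j)$ shows that $\operatorname{tr}W^i$ costs $O(\nu^6)$.

Let $E_k$ be the $k$th elementary symmetric function of the eigenvalues of $W$, with $E_0=1$. Newton's identities give
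$$
sE_k=\frac1k\sum_{i=1}^k(-1)^{i-1}(\operatorname{tr}W^i)\,(sE_{k-i}).
$$
From a register $s$, we thus obtain all of $sE_1,\dots,sE_n$ in $O(\nu^8)$ instructions. In particular, $\det W=E_n$ costs $O(\nu^8)$. Running this recursion on each coordinate of a vector, and then using Horner's rule, shows that
$$
\operatorname{adj}W=\sum_{k<n}(-1)^kE_{n-1-k}W^k
$$
costs $O(\nu^9)$.

*Division.* Let $J=\lceil\log_2(25/\varepsilon)\rceil$ and
$$
R=\omega^{-1}\sum_{j<J}\Big(1-\frac{\det W}{\omega}\Big)^jL\operatorname{adj}W .
$$
This matrix costs $O(J\nu^9)$, and
$$
\mathcal CR=\kappa I,\qquad \kappa=1-(1-\det W/\omega)^J .
$$
By Lemma 6, $|\kappa-1|\le2^{-J}$ on the ball. The matrix $\kappa F=(F\mathcal C)R$ also costs $O(J\nu^9)$.

*Output.* The circuit returns
$$
w=\operatorname{Re}\Big[R\Big(y-\sum_{j=0}^J\binom Njh^j(\kappa F)^jx_0\Big)\Big].
$$
Its size is $O(J^2\nu^9)$. Its constants come from $K$, $g$, $\omega^{-1}$ and numbers of modulus at most one, which gives the stated weight.

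Finally, $\binom Njh^j\le1/j!$ and $|\kappa^{j+1}-1|\le(j+1)2^{j-J}$. Since $\mathcal C$ is real,
$$
|\mathcal Cw-(y-A^Nx_0)|\le2^{-J}|y|+\Big(2^{-J}\sum_{j\ge0}\frac{(j+1)2^j}{j!}+\sum_{j>J}\frac1{j!}\Big)|x_0| .
$$
The coefficient of $|x_0|$ is at most $(3e^2+2)2^{-J}\le25\cdot2^{-J}\le\varepsilon$. $\blacksquare$

### E. Proof of Theorem 9

Direct calculation gives $F_\circ F_\circ^\top+G_\circ G_\circ^\top-F_\circ^\top F_\circ=I/n$. Hence
$$
[F_\circ-\lambda I\ \ G_\circ]\,[F_\circ-\lambda I\ \ G_\circ]^*=(F_\circ-\lambda I)^*(F_\circ-\lambda I)+I/n .
$$
Since $F_\circ$ is singular, $d(\theta_\circ)=n^{-1/2}$.

We now choose a curve of models along which the Markov parameters are affine. For $t\in[0,1]$ and $-1\le a<n$, let
$$
\psi_a(t)=1-t+t(1-\alpha)^{a+1}.
$$
Obtain $\theta_t=(F,G)$ by multiplying each weight $\beta_a$, $0\le a<n$, by $\psi_a(t)/\psi_{a-1}(t)$. These ratios lie in $[1-\alpha,1]$. The weights occupy distinct rows and columns of $[F\ G]$, so $\theta_t\in\mathcal B(\theta_\circ,\alpha)$. The products telescope:
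$$
F^aG=\beta_0\cdots\beta_a\,\psi_a(t)\,e_{a+1}\quad(a<n),\qquad F^aG=0\quad(a\ge n).
$$
Thus every $A^jB$ is affine in $t$, and every $e_n^\top A^jB$ is a constant multiple of $\psi_{n-1}(t)$.

Consider the closed-loop response to $x_0=e_n$, with the noise and the offsets $v_k$ set to zero. Since $Ae_n=e_n$,
$$
x_k=e_n+\sum_{j<k}A^{k-1-j}Bu_j .
$$
By induction, $x_k$ and $u_k$ are polynomials in $t$ of degree at most $k$. So $\pi(t)=e_n^\top x_N$ has degree at most $N$, and $\pi-1$ is divisible by $\psi_{n-1}$. With $\eta=(1-\alpha)^n$, this gives $\pi(1/(1-\eta))=1$.

The initial covariance is $I$, so $\pi(t)^2\le e_n^\top\Sigma_Ne_n\le1/32$ on $[0,1]$. Chebyshev's extremal theorem [17] implies that a real polynomial of degree at most $N$, bounded by one on $[-1,1]$, has modulus at most $(x+\sqrt{x^2-1})^N$ at $x>1$. After rescaling, our evaluation point is $x=(1+\eta)/(1-\eta)$. Therefore
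$$
\sqrt{32}\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^N\le\exp\Big(\frac{2N}{\eta^{-1/2}-1}\Big).
$$
The result follows from $\sqrt{32}>e$ and $\eta^{-1/2}\ge e^{n\alpha/2}$. $\blacksquare$

### F. Proof of Corollary 10

All signals in this appendix belong to the recorded trajectory. We have $\mathbb E|x_{k+1}|^2\le(1-h/4)\mathbb E|x_k|^2+h\nu$, so $\mathbb E|x_k|^2\le4\nu$.

Write $z_k=[u_k;x_k]=a_k+\eta_k$, where $\eta_0=z_0$ and $\eta_k=[u_k;\xi_{k-1}]$ for $k\ge1$. The vectors $\eta_k$ are independent and centered, with $\mathbb E\eta_k\eta_k^\top\succeq hI$ and $\mathbb E|\eta_k|^4\le3\nu^2$. The vector $a_k$ depends only on earlier $\eta_j$, and $\mathbb E|a_k|^2\le4\nu$. Consequently,
$$
\mathcal S\mathcal S^\top\succeq hTI+\sum_{k<T}M_k,\qquad M_k=a_k\eta_k^\top+\eta_ka_k^\top+\eta_k\eta_k^\top-\mathbb E\eta_k\eta_k^\top .
$$

Both $\sum_kM_k$ and $\sum_k\xi_kz_k^\top$ are sums of martingale differences, and each has expected squared Frobenius norm $O(\nu^2T)$. By Markov's inequality, with probability at least $1-\delta$ both have norm $O(\nu\sqrt{T/\delta})$. Work on this event, and take the constant in $T_0$ large enough.

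Then $\sigma_{\min}(\mathcal S)^2\ge hT/2$. Since $[\hat B\ \hat A]-[B\ A]=\big(\sum_k\xi_kz_k^\top\big)(\mathcal S\mathcal S^\top)^{-1}$,
$$
\|\hat\theta-\theta\|=O\Big(\frac{\nu}{h^2\sqrt{\delta T}}\Big).
$$
By (2), every model in $\Theta_{\mathbb D}$ is within $\rho/(h\,\sigma_{\min}(\mathcal S))=O\big(\nu/(h\sqrt{\delta T})\big)$ of $\hat\theta$. For $T\ge T_0$, both distances are at most $\alpha(d/2)/2\le d/12$.

It follows that $\hat\theta\in\mathcal M$, that $d(\hat\theta)\ge d/2$, and that $\Theta_{\mathbb D}\cup\{\theta\}\subset\mathcal B(\hat\theta,\alpha(d/2))$. Theorem 3 gives (i). Since $\|U\|^2\le mT$, Theorem 1 gives (ii). $\blacksquare$
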